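# Learning Correlated Probit Models: A Short Proof by Triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated probit model describes preferences over $n$ alternatives by a Gaussian vector of utilities. Cherapanamjeri, Daskalakis, Farina and Mohammadpour showed that its mean and covariance can be learned to entrywise error $\varepsilon$, in polynomial time, from $\widetilde O(n^2\varepsilon^{-2}\gamma^{-24})$ rankings of triples, where $\gamma$ is a lower bound on the probability of each ranking. We give a short, self-contained proof of their theorem. First, we view the alternatives as the vertices of a simplex, so that the rankings of a triple measure the angles of a triangle. One two-sided derivative bound shows that these angles are identifiable, nondegenerate and stable under noise. Next, we obtain every edge length from at most two triangles by the law of sines, and the parameters follow in closed form. The argument also improves the sample complexity to $O(n^2\varepsilon^{-2}\gamma^{-8}\log(n/\delta))$ at failure probability $\delta$.

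## 1 Introduction

A random utility model explains a person's choices by a latent vector $X$ with one utility for each alternative. The logit model, commonly used to learn rewards from human feedback, takes these utilities to be independent. The correlated probit model, $X\sim\mathcal N(\mu,\Sigma)$, can also express that people who like one alternative tend to like another.

Cherapanamjeri et al. (2026), henceforth CDFM, showed that pairwise comparisons do not determine this model and that rankings of triples do. Their main estimation theorem gives a polynomial-time algorithm that recovers every entry of $\mu$ and $\Sigma$ to within $\varepsilon$, with probability $1-\delta$, from

$$
C\,n^2\varepsilon^{-2}\gamma^{-24}\log(n/\delta)\log^6\!\big(n/(\gamma\varepsilon)\big)
$$

rankings. The proof occupies two long appendices, one for each of two questions: i) *How stably does a triple determine its own parameters?* and ii) *How should the triples be combined?*

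We give short answers to both. 1) The probability that an alternative wins a triple is a function of two pairwise probabilities and one angle, and a single inequality for its derivative in the angle (Lemma 4.2) supplies the whole local analysis. 2) The triples containing one fixed alternative determine the model through explicit formulas, in which errors accumulate over a constant number of steps. 3) Substituting empirical frequencies into these formulas proves the theorem of CDFM under the same assumptions, with $\gamma^{-8}$ in place of $\gamma^{-24}$ and without the $\log^6$ factor (Theorem 5.2). Beyond elementary calculus and geometry, we use only Hoeffding's inequality.

## 2 Related work

The closest work is CDFM, whose proof of the estimation theorem is the only one we know. We keep their outline: invert the pairwise probabilities, recover angles by monotonicity, and chain ratios of the variances of utility differences. To carry it out, they differentiate the mass of a cone under a Gaussian with a moving center. They bound the angle, the center and the effect of moving the center separately, and then propagate errors through several $2\times2$ linear systems. They combine triples by constructing a sparse graph of logarithmic diameter and solving two linear programs. Here, Lemma 4.2 and the law of sines replace the local estimates, and formula (7) replaces the graph and the programs.

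*Thurstonian models* is the name for probit models in psychometrics, after Thurstone (1927). Fitting them to low-order marginals of ranking data is established practice there (Chan and Bentler, 1998; Maydeu-Olivares, 1999), and Tsai (2000) studies which covariance structures are equivalent. Working relative to a reference alternative is also standard (Train, 2009, Chapter 5). Recovering a Gram matrix from distances is classical scaling (Young and Householder, 1938; Torgerson, 1952).

*Tetrachoric correlation* (Pearson, 1900) is the correlation of a Gaussian pair as inferred from a $2\times2$ table. Our angle estimate is a discretized form of its usual two-step estimator (see Olsson, 1979). The derivative formula (5) goes back to Sheppard (1900) and was generalized by Plackett (1954); we include its proof. Fan et al. (2017) obtain finite-sample bounds for latent correlations from a Lipschitz bound on the inverse map, assuming bounded thresholds and correlations bounded away from $\pm1$. We instead compare the derivative directly with the smallest entry of the table, which is the quantity that $\gamma$ controls.

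## 3 Problem Setup, and the Simplex of Alternatives

Let $n\ge3$ and $X\sim\mathcal N(\mu,\Sigma)$. A query names three alternatives and returns their ranking under a fresh copy of $X$. Rankings are unaffected by a common shift or a positive rescaling of the utilities, so we use the normalization of CDFM.

**Assumption 3.1.** $\langle\mu,\mathbf 1\rangle=0$, $\Sigma\mathbf 1=0$, $\operatorname{Tr}\Sigma=n$, and $\Sigma$ has rank $n-1$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. For distinct $i,j,k$, define

$$
p_{ij}=\Pr\{X_i\ge X_j\},\qquad q^i_{jk}=\Pr\{X_i\ge X_j,\ X_i\ge X_k\}.
$$

Both are sums of ranking probabilities of the triple $\{i,j,k\}$.

Let $x_1,\dots,x_n$ be the columns of $\Sigma^{1/2}$, so that $X_i=\mu_i+\langle x_i,G\rangle$ with $G\sim\mathcal N(0,I_n)$. These points are affinely independent, because $\ker\Sigma$ is spanned by $\mathbf 1$. Put $d_{ij}=\|x_i-x_j\|$, and let $\theta^i_{jk}\in(0,\pi)$ be the angle at $x_i$ in the triangle $x_ix_jx_k$. Then

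$$
X_i\ge X_j\iff\Big\langle\frac{x_j-x_i}{d_{ij}},\,G\Big\rangle\le\frac{\mu_i-\mu_j}{d_{ij}},
\qquad\text{so}\qquad
\frac{\mu_i-\mu_j}{d_{ij}}=\Phi^{-1}(p_{ij}).
\tag{1}
$$

Let $D=(d_{ij}^2)_{i,j}$ and $H=I-\mathbf 1\mathbf 1^\top/n$. Since $d_{ij}^2=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$, Assumption 3.1 and (1) give $\sum_{i<j}d_{ij}^2=n^2$ and

$$
\Sigma=-\tfrac12HDH,\qquad \mu_i=\frac1n\sum_{j\ne i}d_{ij}\,\Phi^{-1}(p_{ij}).
\tag{2}
$$

Learning the model thus reduces to learning the distances. Pairwise comparisons are not enough for this.

**Proposition 3.2 (CDFM).** *For every model satisfying Assumption 3.1, infinitely many such models have the same probabilities $p_{ij}$.*

This fact is not used below. Appendix C restates the perturbation argument of CDFM in terms of distances.

## 4 Identifiability

We first recover the model from exact probabilities. The resulting formulas will also define the estimator.

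### 4.1 Three Alternatives

**Theorem 4.1.** *The ranking probabilities of $\{i,j,k\}$ determine the angles of the triangle $x_ix_jx_k$.*

Fix $p,p'\in(0,1)$, and put $a=\Phi^{-1}(p)$ and $b=\Phi^{-1}(p')$. For $Z\sim\mathcal N(0,I_2)$ and $t\in[0,\pi]$, define

$$
F(t)=F_{p,p'}(t)=\Pr\{Z_1\le a,\ \ Z_1\cos t+Z_2\sin t\le b\}.
$$

This is the mass of the intersection of two half-planes, of masses $p$ and $p'$, whose normals form the angle $t$. It is continuous in $t$ by dominated convergence. The half-planes and their complements divide the plane into four *cells*, the lightest of which has mass

$$
m(t)=\min\{F(t),\ p-F(t),\ p'-F(t),\ 1-p-p'+F(t)\}.
\tag{3}
$$

By (1), the events $X_i\ge X_j$ and $X_i\ge X_k$ form such a pair of half-planes, so

$$
q^i_{jk}=F_{p_{ij},\,p_{ik}}(\theta^i_{jk}).
\tag{4}
$$

In this case the four cells are "$i$ is first", "$i$ is last", and the two rankings with $i$ in the middle.

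**Lemma 4.2.** *For every $t\in(0,\pi)$,*

$$
0<m(t)\le-2\pi F'(t)\le1.
$$

*Proof.* The two boundary lines cross at a point $v$. Each cell is a wedge with apex $v$, so $m(t)>0$. For $x\in\mathbb R$, set

$$
w=\frac{b-x\cos t}{\sin t},\qquad y=\frac{x-b\cos t}{\sin t}.
$$

Then $F(t)=\int_{-\infty}^a\phi(x)\Phi(w)\,dx$ and $v=(a,w(a))$. Direct calculation gives $x^2+w^2=b^2+y^2$ and $\partial_tw=y\,\partial_xy$. Differentiating under the integral,

$$
F'(t)=\int_{-\infty}^a\phi(x)\phi(w)\,\partial_tw\,dx=\phi(b)\int_{-\infty}^{y(a)}y\,\phi(y)\,dy=-\phi(b)\,\phi(y(a)).
$$

Since $b^2+y(a)^2=\|v\|^2$, this says that

$$
-2\pi F'(t)=e^{-\|v\|^2/2}=\Pr\{\|Z\|\ge\|v\|\},
\tag{5}
$$

which is at most $1$.

For the lower bound, choose on each boundary line a ray from $v$ whose direction has nonnegative inner product with $v$. Every point $z$ of the cell spanned by these two rays satisfies $\langle z-v,v\rangle\ge0$, and hence $\|z\|\ge\|v\|$. So the probability in (5) is at least the mass of this cell, which is at least $m(t)$. ∎

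*Proof of Theorem 4.1.* By Lemma 4.2, $F$ is strictly decreasing, so (4) determines $\theta^i_{jk}$. The same applies at the other two vertices. ∎

### 4.2 Any Number of Alternatives

**Theorem 4.3.** *Under Assumption 3.1, the ranking probabilities of the $\binom{n-1}2$ triples containing alternative $1$ determine $(\mu,\Sigma)$.*

*Proof.* For $i<j$, let $r_{ij}=d_{ij}/d_{12}$. The law of sines in the triangles $x_1x_ix_j$ and $x_1x_2x_j$ gives

$$
\frac{d_{ij}}{d_{1j}}=\frac{\sin\theta^1_{ij}}{\sin\theta^i_{1j}},\qquad
\frac{d_{1j}}{d_{12}}=\frac{\sin\theta^2_{1j}}{\sin\theta^j_{12}},
\tag{6}
$$

where the first ratio of sines is read as $1$ if $i=1$, and the second as $1$ if $j=2$. Multiplying, and using $\sum_{i<j}d_{ij}^2=n^2$, we get

$$
r_{ij}=\frac{\sin\theta^1_{ij}}{\sin\theta^i_{1j}}\cdot\frac{\sin\theta^2_{1j}}{\sin\theta^j_{12}},
\qquad
d_{ij}=\frac{n\,r_{ij}}{\big(\sum_{k<l}r_{kl}^2\big)^{1/2}}.
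\tag{7}
$$

Theorem 4.1 determines the angles in (7). Every pair lies in one of the given triples, so all the $p_{ij}$ are known too. Now (2) gives $\mu$ and $\Sigma$. ∎

## 5 Finite-sample Guarantees

For estimation we add the observability assumption of CDFM.

**Assumption 5.1 (Observability).** There is $\gamma>0$ such that $\Pr\{X_i>X_j>X_k\}\ge\gamma$ for all distinct $i,j,k$.

Necessarily $\gamma\le1/6$. Given a budget of $N$ queries, let $M=\lfloor N/\binom{n-1}2\rfloor$. The estimator has three steps.

1. **Count.** Query each triple containing alternative $1$ exactly $M$ times. Record the three winning frequencies $\hat q^i_{jk}$ of each triple. For each pair, record the frequency $\hat p_{ij}=1-\hat p_{ji}$ in one fixed triple containing it. If some $\hat p_{ij}$ is $0$ or $1$, stop with an arbitrary output.

2. **Fit the angles.** For each vertex $i$ of each queried triple $\{i,j,k\}$, let $\hat\theta^i_{jk}$ minimize
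$$
\big|F_{\hat p_{ij},\,\hat p_{ik}}(t)-\hat q^i_{jk}\big|\quad\text{over }t\in\Big\{\frac\pi M,\frac{2\pi}M,\dots,\frac{(M-1)\pi}M\Big\},
$$
with $F$ evaluated to within $1/M$.

3. **Substitute.** Insert $\hat\theta$ and $\hat p$ into (7) and (2) to obtain $\hat r$, $\hat d$ and the output $(\hat\mu,\hat\Sigma)$.

**Theorem 5.2.** *Let $(\mu,\Sigma)$ satisfy Assumptions 3.1 and 5.1, and let $\varepsilon,\delta\in(0,1/2]$. The estimator runs in time polynomial in $N$. If*

$$
N\ge C\,n^2\varepsilon^{-2}\gamma^{-8}\log(n/\delta),
$$

*where one may take $C=10^8$, then with probability at least $1-\delta$,*

$$
\|\hat\mu-\mu\|_\infty\le\varepsilon\qquad\text{and}\qquad\|\hat\Sigma-\Sigma\|_\infty\le\varepsilon.
$$

The proof is in Appendices A and B. The first shows that each sine in (7) is estimated with small relative error, and the second carries that error through (7) and (2).

Theorem 5.2 contains the estimation theorem of CDFM, since $\gamma<1$ and $\log(n/(\gamma\varepsilon))>1$. The estimator is nonadaptive and does not need to know $\gamma$. It uses only the frequencies $\hat p$ and $\hat q$, so the same proof applies if these come from separate pairwise and best-of-three queries. CDFM also prove that nonadaptive estimators need $\Omega(n^2\varepsilon^{-2}\log(1/\delta))$ samples. Theorem 5.2 matches this up to a constant factor when $\gamma$ is a small fixed constant and $\delta\le1/n$.

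## 6 Conclusions and Future Directions

Rankings of triples measure the angles of a simplex whose Gram matrix is $\Sigma$. The sensitivity of each measurement is bounded below by the probability of the rarest ranking, up to a constant. As a result, the formulas that identify the model also estimate it. We have not tried to optimize the exponent of $\gamma$, and we leave its best value open.

## A Estimation: Three Alternatives

**Lemma A.1.** *Under Assumptions 3.1 and 5.1, every angle $\theta=\theta^i_{jk}$ has the following properties.*

*(a) $\sin\theta\ge4\gamma$.*

*(b) Suppose that its triple is queried and that $\hat p_{ij}$, $\hat p_{ik}$ and $\hat q^i_{jk}$ have errors at most $\eta$, where $1/M\le\eta\le\gamma/18$. Then the estimate $\hat\theta$ of Step 2 satisfies*

$$
|\log\sin\hat\theta-\log\sin\theta|\le60\,\eta/\gamma^2.
$$

*Proof.* Let $F=F_{p_{ij},p_{ik}}$, with $m$ as in (3). At $t=\theta$ each cell contains a ranking event, so $m(\theta)\ge\gamma$.

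(a) Parallel lines leave one of the four cells empty, so $m(0)=m(\pi)=0$. By (3) and Lemma 4.2, $m$ is $\frac1{2\pi}$-Lipschitz. Hence, for all $t\in[0,\pi]$,

$$
m(t)\le\frac{\min\{t,\pi-t\}}{2\pi}\le\frac{\sin t}4.
\tag{8}
$$

Taking $t=\theta$ proves (a).

(b) Replacing $p_{ij}$ by $\hat p_{ij}$ changes one half-plane by a strip of mass at most $\eta$, and likewise for $p_{ik}$. The error in $\hat q^i_{jk}$ and the evaluation error each contribute at most $\eta$ more. By (4), the objective in Step 2 is therefore within $4\eta$ of $|F(t)-F(\theta)|$ at every grid point. The grid point nearest $\theta$ has $|F(t)-F(\theta)|\le\frac1{2\pi}\cdot\frac\pi M\le\eta$. Thus the minimizer satisfies

$$
|F(\hat\theta)-F(\theta)|\le9\eta\le\gamma/2.
$$

Since $F$ is monotone, (3) shows that $m\ge\gamma/2$ on the whole interval between $\theta$ and $\hat\theta$. On that interval, Lemma 4.2 gives $|F'|\ge\gamma/(4\pi)$, and (8) gives $|(\log\sin)'|\le1/(2\gamma)$. Therefore

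$$
|\log\sin\hat\theta-\log\sin\theta|\le\frac{|\hat\theta-\theta|}{2\gamma}\le\frac1{2\gamma}\cdot\frac{4\pi}\gamma\cdot9\eta\le\frac{60\,\eta}{\gamma^2}.\qquad∎
$$

## B Estimation: Proof of Theorem 5.2

Set $\eta=10^{-4}\varepsilon\gamma^4$. The bound on $N$ gives $M\ge\lfloor2\eta^{-2}\log(n/\delta)\rfloor\ge\frac32\eta^{-2}\log(n/\delta)$. In particular, $1/M\le\eta\le\gamma/18$.

**Sampling.** Hoeffding's inequality (Hoeffding, 1963) states that the frequency of an event in $M$ independent trials differs from its probability by more than $\eta$ with probability at most $2e^{-2M\eta^2}$. Step 1 records $\binom n2+3\binom{n-1}2\le2n^2$ frequencies. So all of them have error at most $\eta$, except with probability at most $4n^2(\delta/n)^3\le\delta$. Assume from now on that they do. Three of the six rankings of a triple $\{i,j,k\}$ place $i$ above $j$, so $p_{ij}\in[3\gamma,1-3\gamma]$ and $\hat p_{ij}\in[2\gamma,1-2\gamma]$. In particular, Step 1 does not stop.

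**Distances.** By Lemma A.1(a) and the law of sines, any two sides of a triangle $x_ix_jx_k$ have ratio at most $1/(4\gamma)$. Since $\sum_{i<j}d_{ij}^2=n^2$, some pair $k\ne l$ has $d_{kl}\le2$. Every point is then within $1/(2\gamma)$ of $x_k$, so

$$
d_{ij}\le1/\gamma\quad\text{for all }i,j.
$$

Each $r_{ij}$ in (7) involves at most four sines, so Lemma A.1(b) gives $|\log(\hat r_{ij}/r_{ij})|\le240\eta/\gamma^2$. The normalizer $(\sum r_{kl}^2)^{1/2}$ inherits the same bound. Hence

$$
|\log(\hat d_{ij}/d_{ij})|\le480\,\eta/\gamma^2\le\varepsilon\gamma^2/20.
$$

Using $d_{ij}\le1/\gamma$ and $|e^s-1|\le2|s|$ for $|s|\le1$, we obtain

$$
|\hat d_{ij}-d_{ij}|\le\varepsilon\gamma/10,\qquad|\hat d_{ij}^2-d_{ij}^2|\le\varepsilon/5.
\tag{9}
$$

**Covariance.** Each row of $H$ has $\ell_1$ norm at most $2$. By (2) and (9),

$$
\|\hat\Sigma-\Sigma\|_\infty\le2\|\hat D-D\|_\infty\le2\varepsilon/5.
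$$

**Mean.** For $x\ge0$ we have $\Phi(-x)=\int_0^\infty\phi(x+s)\,ds\le\phi(x)\int_0^\infty e^{-s^2/2}ds\le2\phi(x)$. It follows that $\Phi^{-1}$ is $(1/\gamma)$-Lipschitz on $[2\gamma,1-2\gamma]$. As it vanishes at $1/2$, its absolute value there is at most $1/(2\gamma)$. By (9),

$$
\big|\hat d_{ij}\Phi^{-1}(\hat p_{ij})-d_{ij}\Phi^{-1}(p_{ij})\big|
\le\frac{\varepsilon\gamma}{10}\cdot\frac1{2\gamma}+\frac1\gamma\cdot\frac\eta\gamma\le\frac\varepsilon{10}.
$$

Averaging over $j$ in (2) gives $\|\hat\mu-\mu\|_\infty\le\varepsilon/10$.

**Running time.** Step 2 makes $O(N)$ evaluations of $F$. Each integrates the standard Gaussian density over a planar wedge, so a Riemann sum on $[-M,M]^2$ with mesh $M^{-O(1)}$ achieves accuracy $1/M$. The function $\Phi^{-1}$ is needed only on $[1/M,1-1/M]$, where it can be computed by bisection. Every sine in Step 3 is at least $2/M$. Thus $O(\log N)$ bits of precision keep the rounding error in the output below $1/N\le\varepsilon/2$, and both total errors are at most $\varepsilon$. The running time is polynomial in $N$. ∎

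## C Proof of Proposition 3.2

The linear map $\Sigma\mapsto D$ sends symmetric matrices with $\Sigma\mathbf 1=0$ to symmetric matrices with zero diagonal. It is injective by (2), and both spaces have dimension $\binom n2$. Since $\Sigma$ is positive definite on $\mathbf 1^\perp$, every sufficiently small change of the distances is realized by a covariance matrix of rank $n-1$.

If $\mu_i=\mu_j$ for some $i\ne j$, perturb $d_{ij}$ alone. Otherwise, perturb $\mu_1$ and adjust each $d_{1j}$ so that $(\mu_1-\mu_j)/d_{1j}$ stays fixed. In either case, (1) shows that no pairwise probability changes, while the ratio of a perturbed distance to an unperturbed one ranges over an interval. Recentering and rescaling restore Assumption 3.1 and preserve both the probabilities and this ratio. ∎
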